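# Sharp Rates for Rotary Inner-Product Scores via Sampling and Frequency Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual encoders with Rotary Position Embeddings (RoPE) score a state, an action and a position by one inner product. The Q-RAG paper shows that $d$ rotary planes approximate an $H^s$ target in $L^2$ at the rate $d^{-s/(d_x+d_y+1)}$. However, this rate is not optimal, and it relies on specially chosen integer frequencies. In this work, we determine the optimal exponent for $W^{s,p}$ targets in $L^q$, for all $1\le p,q\le\infty$ and every $s$ for which the embedding is compact. We do so both for freely chosen frequencies and for any prescribed schedule of distinct bounded frequencies, including standard RoPE. The bounds match up to constants, except at no more than two values of $s$, where they match up to logarithms. In particular, for $d_x=d_y$ and large $s$, standard RoPE approximates $H^s$ targets *uniformly* at the rate $d^{-s/(d_x+1)}$, which no choice of frequencies can improve even in $L^1$.

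## 1 Introduction

Value-based retrieval represents a $Q$-function as the inner product of a state embedding with a rotated action embedding. Storage and search costs grow with the embedding dimension, so it is useful to know how much accuracy a given dimension can provide.

Sorokin et al. (2025, Theorem 2) studied this question for Q-RAG. With states in $\mathbb R^{d_x}$, actions in $\mathbb R^{d_y}$ and $D=d_x+d_y$, they proved the $L^2$ rate $d^{-s/(D+1)}$ for $H^s$ targets. Three questions remain. First, there is no lower bound. Second, selecting an action by maximizing the score calls for uniform error control, and the uniform bounds they sketch lose either rate or smoothness. Third, their frequencies are repeated integers that grow with $d$, whereas standard RoPE uses distinct frequencies in $(0,1]$.

In this work, we address all three questions. Our contributions are:

- We find the optimal exponent for $W^{s,p}$ targets in $L^q$. The lower bound holds for every positional matrix of the form $e^{tG}$.
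- We find the optimal exponent for every prescribed schedule of distinct bounded frequencies. This shows exactly when free frequencies give a better exponent than standard RoPE.
- We show that, for sufficiently smooth $H^s$ targets, uniform control costs exactly $|d_x-d_y|/2$ derivatives. In the balanced case it costs nothing, not even a logarithm.

## 2 Related Work

One line of work concerns low-rank approximation with unrestricted factors. Temlyakov (1988) studied bilinear approximation of periodic functions, and Bazarkhanov and Temlyakov (2015) treated more factors under mixed smoothness. Griebel and Harbrecht (2019) obtained the $L^2$ exponent $s/\min(d_x,d_y)$ for $H^s$ kernels. Malykhin (2022) proved sharp lower bounds for tensor rank by counting sign patterns. The case $q\le p$ of our Theorem 1 is a short consequence of these ideas. The new results are the case $p<q$, where the exponential form of the positional factor matters, and Theorem 2.

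Another line of work concerns sparse trigonometric approximation. Random selection of harmonics appears in Makovoz (1984), small-smoothness exponents with the factor $q/2$ in Belinskii (1987), and sharp uniform estimates in DeVore and Temlyakov (1995). We borrow random selection and the allocation of a budget over dyadic scales from this literature, and the removal of heavy rows and columns from bilinear approximation. In our setting one set of harmonics must serve many functions simultaneously. Our lower bound uses the classical finite rank of Toeplitz matrices of exponential sums, and the trace argument for perturbed identity matrices (Alon, 2009).

RoPE was introduced by Su et al. (2021). Recent papers study the dependence of its expressivity on the schedule (Jerad et al., 2026) and the learning of its frequencies (Karypis et al., 2026). We know of no earlier sharp Sobolev rates for a prescribed schedule. Our tool for this is a bilinear variant of Hermite's contour formula for interpolation.

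## 3 Methods

### 3.1 Preliminaries

Let $X\subset\mathbb R^{d_x}$ and $Y\subset\mathbb R^{d_y}$ be bounded Lipschitz domains. Let $T=\mathbb R/2\pi\mathbb Z$, represented by $[0,2\pi)$. A rotary score with frequencies $\omega\in\mathbb R^d$ is
$$
F(x,y,t)=\operatorname{Re}\langle h(x),\Lambda(t)g(y)\rangle_{\mathbb C^d},\qquad \Lambda(t)=\operatorname{diag}(e^{i\omega_1t},\dots,e^{i\omega_dt}),
$$
where $h$ and $g$ are measurable.

Fix $1\le p,q\le\infty$ and $s>0$. Let $\mathcal U$ be the real unit ball of $W^{s,p}(X\times Y\times T)$, with the Slobodeckij or Hölder norm for noninteger $s$. For $p=2$ and integer $s$, extension in $(x,y)$ and Parseval's identity show that this norm is equivalent to the quantity $M$ of Sorokin et al. The errors for free and for prescribed frequencies are
$$
E_d=\sup_{f\in\mathcal U}\inf_{\omega,h,g}\|f-F\|_{L^q},\qquad E_d(\omega)=\sup_{f\in\mathcal U}\inf_{h,g}\|f-F\|_{L^q}.
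$$

Put $a=\min(d_x,d_y)$, $b=\max(d_x,d_y)$, $n=a+b+1$, and
$$
\delta=\Big(\frac1p-\frac1q\Big)_+,\qquad \eta=\Big(\frac1{\max(p,2)}-\frac1q\Big)_+,\qquad \sigma=s-n\delta .
$$
We assume $\sigma>0$, which is the condition for a compact embedding into $L^q$. Define
$$
\mu=\min\Big\{\sigma,\ \frac{\sigma+a\delta}{a+1}\Big\},\qquad
\beta=\begin{cases}\mu,&\eta=0,\\ \min\{\mu+\eta,\ q\mu/2\},&\eta>0.\end{cases}
$$

We call $s$ *critical* if $\sigma=\delta$, or if $\eta>0$ and $\mu+\eta=q\mu/2$. For fixed $p,q,d_x,d_y$, at most two values of $s$ are critical. Set $\ell_d=(\log 2d)^{2\beta+2}$ for critical $s$, and $\ell_d=1$ otherwise.

Constants $c,C>0$ may change from line to line. They depend only on $s,p,q,X,Y$ and, where these occur, on $\Omega$ and $\kappa$.

### 3.2 Free frequencies

**Theorem 1 (Optimal rate for rotary scores).** *For every $d\ge1$,*
$$
c\,d^{-\beta}\le E_d\le C\,\ell_d\,d^{-\beta}.
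$$
*The upper bound is attained with integer frequencies and smooth encoders. The lower bound holds for the larger class of scores $\langle h(x),e^{tG}g(y)\rangle_{\mathbb R^{2d}}$, where the matrix $G\in\mathbb R^{2d\times2d}$ is arbitrary and may depend on $f$.*

We sample each dyadic part of $f$ on a grid and split the resulting array into layers according to the sizes of its rows and columns. Each layer is kept, dropped, or compressed by randomly selecting characters. An iteration then passes from finite $q$ to $q=\infty$ without a logarithmic loss. The proof is in Appendices A and B.

### 3.3 Prescribed frequencies

**Theorem 2 (Optimal rate for a prescribed schedule).** *Let $\Omega\ge1$. For every $d\ge1$ and all distinct $\omega_1,\dots,\omega_d\in[-\Omega,\Omega]$,*
$$
c\,(d^{-\beta}+d^{-\sigma})\le E_d(\omega)\le C\,(\ell_d\,d^{-\beta}+d^{-\sigma}).
$$
*The upper bound is attained with smooth encoders.*

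This covers the standard schedule $\omega_j=\theta^{-(j-1)/d}$, with constants independent of the base $\theta>1$. The main step shows that any $CN$ distinct bounded frequencies can replace the integer frequencies $-N,\dots,N$, while every coefficient remains a product $u(x)v(y)$. The proof is in Appendix C.

## 4 Comparison of Rates

Table 1 specializes the theorems to $H^s$ targets. Here $s_*=\frac{D+3}2+\frac1{2a}$.

**Table 1.** Exponents of $1/d$ for $p=2$. The last two columns are sharp, with no logarithmic factors. The uniform entries for Sorokin et al. bound the exponent sketched in their remark.

| Norm | Smoothness | Sorokin et al. | Free frequencies | Standard RoPE |
|---|---|---|---|---|
| $L^2$ | $s>0$ | $\frac{s}{D+1}$ (integer $s$) | $\frac s{a+1}$ | $\frac s{a+1}$ |
| $L^\infty$ | $\frac{D+1}2<s<\frac D2+1$ | $<\frac{s-D/2}{D}$ | $s-\frac D2$ | $s-\frac{D+1}2$ |
| $L^\infty$ | $\frac D2+1<s<s_*$ | $<\frac{s-D/2}{D}$ | $\frac{s-(b-a)/2}{a+1}$ | $s-\frac{D+1}2$ |
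| $L^\infty$ | $s\ge s_*$ | $<\frac{s-D/2}{D}$ | $\frac{s-(b-a)/2}{a+1}$ | $\frac{s-(b-a)/2}{a+1}$ |

In general, free frequencies improve the exponent if and only if $\beta>\sigma$. This never happens for $q\le2$.

## 5 Conclusion

This work determined the approximation exponent of rotary scores on Sobolev classes, for both free and prescribed frequencies. Standard RoPE is optimal in order for all sufficiently smooth classes.

Two questions are left open. At the critical values of $s$, we do not determine the power of the logarithm. Also, the encoders in Theorem 2 use cancellation between nearby frequencies and can have very large norms. That theorem concerns expressivity in exact arithmetic, and the rate under a norm constraint may be different.

## A Rotary approximation of arrays

In this section, $A=(A_{jl\tau})\in\mathbb C^{m\times m'\times N}$, where $m$ and $N$ are powers of two. Fixing $j$ gives a *row*, and fixing $l$ gives a *column* $A_l$. The norms $\|A\|_q$ are entrywise and unnormalized. For $p\le q<\infty$ put
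$$
\|A\|_{p,q}=\Big(\sum_l\|A_l\|_p^q\Big)^{1/q},\qquad\text{so that}\qquad \|A\|_q\le\|A\|_{p,q}\le\|A\|_p .
$$

An *atom* of frequency $k\in\mathbb Z_N$ is an array $u_jv_le^{2\pi ik\tau/N}$. For real $r,L\ge0$, let $\mathcal R(r,L)$ consist of the sums of at most $r$ atoms in which no frequency occurs more than $r/N+L$ times. We call $r$ the *budget*. The parameter $L$ is needed only for Theorem 2.

Both parameters add when arrays are added. They are unchanged by permuting rows or columns, exchanging rows with columns, or padding with zero rows or columns. An array with at most $K$ nonzero rows lies in $\mathcal R(KN,0)$, by Fourier expansion in $\tau$.

If $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\sum\alpha_j^p\le1$, then $\alpha_j\le j^{-1/p}$. This gives Stechkin's estimate
$$
\Big(\sum_{j\ge k}\alpha_j^q\Big)^{1/q}\le k^{1/q-1/p},\qquad k>0,\quad p\le q<\infty.\tag{1}
$$
When $\max(p,2)<q<\infty$, we write $\gamma=2\eta/(q-2)$. Note that $\eta+\gamma=q\gamma/2$.

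**Lemma 1 (Sampling characters).** *Let $\max(p,2)<q<\infty$. Let $A$ have $K$ rows, with $K$ a power of two, and put $J=KN$. For every $r>0$ there is $B\in\mathcal R(r,1)$ with*
$$
\|A-B\|_q\le C\,r^{-\eta}(J/r)^{\gamma}\,\|A\|_{p,q}.
$$

*Proof.* Take $B=0$ if $r<1$, and $B=A$ if $r\ge J$. Otherwise we may decrease $r$ to a power of two. Put $R=J/r$.

**The case $p\le2$.** Here $r^{-\eta}(J/r)^\gamma=J^{1/q}r^{-1/2}$, and it suffices to treat $p=2$. Expand each column in the $J$ characters of $\mathbb Z_K\times\mathbb Z_N$:
$$
A_l=\sum_\nu c_\nu(l)\chi_\nu,\qquad \sum_\nu|c_\nu(l)|^2=\frac{w_l^2}R,\qquad w_l:=\frac{\|A_l\|_2}{\sqrt r}.
$$
Let $c'_\nu(l)=c_\nu(l)$ if $|c_\nu(l)|\le w_l/R$, and $c'_\nu(l)=0$ otherwise. The moduli of the discarded coefficients sum to at most $w_l$, so each entry of column $l$ changes by at most $w_l$.

Order the characters by their $\mathbb Z_N$-frequency and cut the list into $r$ consecutive groups of length $R$. Choose $\nu_1,\dots,\nu_r$ independently and uniformly, one from each group. With the same choice for all columns, set
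$$
B_l=R\sum_{\alpha=1}^r c'_{\nu_\alpha}(l)\,\chi_{\nu_\alpha}.
$$
Then $B$ is a sum of $r$ atoms. Each frequency occurs $r/N$ times if $r\ge N$, and at most once otherwise. Hence $B\in\mathcal R(r,1)$.

We have $\mathbb EB_l=\sum_\nu c'_\nu(l)\chi_\nu$. At a fixed entry, the $r$ summands are bounded by $w_l$, and their second moments sum to at most $w_l^2$. Rosenthal's inequality (1970) for independent centred variables states that
$$
\mathbb E\Big|\sum Z_\alpha\Big|^q\le C_q\Big[\Big(\sum\mathbb E|Z_\alpha|^2\Big)^{q/2}+\sum\mathbb E|Z_\alpha|^q\Big].
$$
It gives $\mathbb E|A_{jl\tau}-B_{jl\tau}|^q\le Cw_l^q$. Summing over the entries, $\mathbb E\|A-B\|_q^q\le CJr^{-q/2}\|A\|_{2,q}^q$. Some outcome satisfies this bound.

**The case $p>2$.** Write $A=A'+A''$, where $A'_l$ contains the entries of $A_l$ with modulus above $\lambda\|A_l\|_p$. Then
$$
\|A'\|_{2,q}\le\lambda^{1-p/2}\|A\|_{p,q},\qquad \|A''\|_q\le\lambda^{1-p/q}\|A\|_{p,q}.
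$$
Apply the first case to $A'$, and choose $\lambda^{p(1/2-1/q)}=J^{1/q}r^{-1/2}$. Both errors then carry the factor $(J^{1/q}r^{-1/2})^{q\gamma}=r^{-\eta}(J/r)^\gamma$. ∎

**Lemma 2 (Layers).** *Let $p<q<\infty$ and $\|A\|_p\le1$. Then $A=\sum_{K=1,2,4,\dots,m}A^K$, where*
$$
A^K\in\mathcal R(KN,0),\qquad \|A^K\|_q\le CK^{-\delta}.
$$
*If also $q>2$, then for every $K$ and $r>0$ there is $B\in\mathcal R(r,2)$ with*
$$
\|A^K-B\|_q\le CK^{-\delta}r^{-\eta}(KN/r)^\gamma .
$$

*Proof.* Number the rows and the columns from $1$, in order of decreasing $\ell^p$ norm. For $K<m$, let $A^K$ be the restriction of $A$ to $K/2<\max(j,l)\le K$. Let $A^m$ be its restriction to $\max(j,l)>m/2$. Each $A^K$ has at most $K$ nonzero rows.

Split $A^K$ into the part with $l>K/2$ and the remainder. By (1), the first part has $\|\cdot\|_{p,q}\le(K/2)^{-\delta}$. The remainder is supported on $l\le K/2<j$. After rows and columns are exchanged, it has at most $K$ nonzero rows and satisfies the same estimate. This bounds $\|A^K\|_q$. For the last claim, apply Lemma 1 to each part with budget $r/2$. ∎

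**Lemma 3 (Uniform approximation).** *Let $p<\infty$ and $0<\kappa\le1/p$. For every $r>0$ there is $B\in\mathcal R\big(r,\ C\log(2m)\log(2+r)\big)$ with*
$$
\|A-B\|_\infty\le C\,r^{-1/\max(p,2)}(N/r)^\kappa\,\|A\|_p .
$$

*Proof.* Normalize $\|A\|_p=1$. We first take $p=2$, and put $\psi(r)=r^{-1/2}(N/r)^\kappa$.

**A finite exponent.** Let $Q=3+1/\kappa>4$, $\epsilon=1/2-2/Q$ and $K_0=\max(1,r/N)$. Apply Lemma 2 with exponents $(2,Q)$. Keep the layers with $K\le r/(4N)$, using budget at most $r/2$.

All other layers have $K\ge K_0/4$. Give them budgets $r_K=cr(K_0/K)^\epsilon$, which sum to at most $r/2$ for small $c$. Their errors are at most $CK^{-\epsilon}N^{1/Q}r_K^{-1/2}$. Summing this geometric series gives $B\in\mathcal R(r,C\log 2m)$ with
$$
\|A-B\|_Q\le CK_0^{-\epsilon}N^{1/Q}r^{-1/2}\le C\psi(r)^{1-2/Q}.\tag{2}
$$
For the last step, note that $K_0^{-\epsilon}N^{1/Q}r^{-1/2}=\big(r^{-1/2}(N/r)^v\big)^{1-2/Q}$. Here $v=1/2\ge\kappa$ when $r\ge N$, and $v=1/(Q-2)\le\kappa$ when $r<N$.

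**Iteration.** Split $A-B$ at the level $\lambda=C_1\psi(r)$. The entries above this level have squared $\ell^2$ norm at most $\lambda^{2-Q}\|A-B\|_Q^Q$. By (2), this is at most $1/16$ for large $C_1$. By homogeneity, every array therefore has a decomposition
$$
A=B+H+A',\qquad \|H\|_\infty\le C_1\psi(r)\|A\|_2,\qquad \|A'\|_2\le\tfrac14\|A\|_2 ,
$$
with $B\in\mathcal R(r,C\log 2m)$.

Apply this to $A$ with budget $r/2$, to the remainder $A'$ with budget $r/4$, and so on. Step $k$ contributes uniform error at most $C_14^{1-k}\psi(2^{-k}r)$. Stop before the first $k$ with $2^{-k}r<1$. The remainder then has uniform norm at most $4^{1-k}\le4^{1-k}\psi(2^{-k}r)$. Since $\psi(2^{-k}r)\le2^k\psi(r)$, the total error is at most $C\psi(r)$. There are at most $\log_2(2+r)$ steps, so the case $p=2$ follows.

**Other values of $p$.** For $p>2$, discard the entries of modulus at most $\lambda$. The rest have $\ell^2$ norm at most $\lambda^{1-p/2}$. Apply the case $p=2$ with $\kappa p/2$ in place of $\kappa$, and take $\lambda=r^{-1/p}(N/r)^\kappa$. The total error is at most $C\lambda$.

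For $p<2$, put $\kappa'=\min(\kappa,1/2)$ and keep the $\lfloor r/(2N)\rfloor$ rows of largest $\ell^p$ norm. By (1), the rest has $\ell^2$ norm at most
$$
\min(1,2N/r)^{1/p-1/2}\le C(N/r)^{\kappa-\kappa'}.
$$
Apply the case $p=2$ to the rest, with budget $r/2$ and exponent $\kappa'$. ∎

## B Approximation with free frequencies

By symmetry, assume $d_x=a$. After dilation and translation, $\overline X$ and $\overline Y$ lie in open period cubes. Sobolev extension and Jackson's theorem write each $f\in\mathcal U$ as the restriction of
$$
\sum_{N=4,8,16,\dots}f_N,\qquad \|f_N\|_{L^p(\mathbb T^n)}\le CN^{-s},
$$
where $f_N$ is a trigonometric polynomial of degree at most $N/4$ in each variable. Let $A_N\in\mathbb C^{N^a\times N^b\times N}$ hold the values of $f_N$ on the grid of mesh $2\pi/N$.

Let $V_N$ be the de la Vallée Poussin kernel whose Fourier coefficients equal $1$ for $|k|\le N/4$ and vanish for $|k|\ge N/2$. Let $S_N$ be the $n$-fold tensor power of the map $c\mapsto N^{-1}\sum_\tau c_\tau V_N(\cdot-2\pi\tau/N)$. Then $S_NA_N=f_N$, and $S_N$ maps an atom to a function $u(x)v(y)e^{ikt}$ with $u,v$ smooth and $k$ an integer, $|k|<N/2$. The classical Marcinkiewicz–Zygmund estimates, valid for all exponents in $[1,\infty]$, give
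$$
\|A_N\|_p\le CN^{n/p}\|f_N\|_{L^p},\qquad \|S_NA\|_{L^q}\le CN^{-n/q}\|A\|_q.\tag{3}
$$
In particular,
$$
N^{-n/q}\|A_N\|_{\min(p,q)}\le CN^{-\sigma}.\tag{4}
$$

**Lemma 4 (Allocating the budget).** *For $d\ge2$ there are $B_N\in\mathcal R(r_N,L_N)$ with*
$$
\sum_Nr_N\le Cd,\qquad \sum_NN^{-n/q}\|A_N-B_N\|_q\le C\ell_d\,d^{-\beta}.\tag{5}
$$
*Here $L_N\le C\log N\log d$, and $L_N=0$ if $\eta=0$.*

*Proof.* By *error* we mean the contribution to the second sum in (5). All sums run over powers of two. At each scale we keep or drop $A_N$, or treat its $O(\log N)$ layers by Lemma 2, or apply Lemma 3 with $r\le Cd$. When $\eta=0$ we only keep or drop. This gives the claims about $L_N$. Until the last step, $s$ is not critical.

**The case $q\le p$.** Keep $A_N$ when $N^{a+1}\le d$, using budget $N^{a+1}$, and drop it otherwise. By (4), the error is at most $Cd^{-s/(a+1)}=Cd^{-\beta}$.

**The case $p<q<\infty$.** Split each $A_N$ into layers, indexed by $K\le N^a$, and put $J=KN$. Keeping a layer uses budget $J$. Dropping it gives error at most $CN^{-\sigma}K^{-\delta}$. If $\eta>0$, a budget $r$ multiplies this bound by $r^{-\eta}(J/r)^\gamma$.

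If $\sigma<\delta$, put $\Delta=K$ and $\zeta=\delta-\sigma$. Otherwise put $\Delta=N^a/K$ and $\zeta=(\sigma-\delta)/(a+1)$. In both cases
$$
N^{-\sigma}K^{-\delta}=J^{-\mu}\Delta^{-\zeta},\qquad\Delta\ge1,\tag{6}
$$
and the pair $(J,\Delta)$ determines the layer. Since $s$ is not critical, $\zeta>0$.

Fix $\Delta$ and put $u=d\Delta^{-\zeta/(2\beta)}$. We treat the layers with this $\Delta$ using total budget $Cu$ and total error $C\Delta^{-\zeta}u^{-\beta}$. Summation over $\Delta$ then gives (5).

If $u<1$, drop all these layers. Otherwise keep those with $J\le u$ and treat the others as follows. We omit the common factor $C\Delta^{-\zeta}$, and $\epsilon>0$ is a small constant.

- If $\eta=0$, drop them. The error is $\sum_{J>u}J^{-\mu}\le Cu^{-\beta}$.
- If $\eta>0$ and $\mu>\gamma$, then $\beta=\mu+\eta$. Use $r=u(u/J)^\epsilon$. The errors are $u^{-\mu-\eta}(J/u)^{\gamma-\mu+\epsilon(\eta+\gamma)}$, with sum at most $Cu^{-\beta}$.
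- If $\eta>0$ and $\mu<\gamma$, then $\beta=q\mu/2$. Put $J_1=u^{q/2}$, so that $u^{\eta+\gamma}=J_1^\gamma$. Drop the layers with $J>J_1$. For $u<J\le J_1$, use $r=u(J/J_1)^\epsilon$, with errors $J_1^{-\mu}(J/J_1)^{\gamma-\mu-\epsilon(\eta+\gamma)}$. The total is at most $CJ_1^{-\mu}=Cu^{-\beta}$.

In each case the budgets form geometric series with sum at most $Cu$.

**The case $p<q=\infty$.** Now $\delta=1/p$ and $\beta=\mu+\eta$. By Lemma 3, a budget $r$ at scale $N$ gives error at most $CN^{\kappa-\sigma}r^{-\eta-\kappa}$, for any fixed $0<\kappa\le\delta$.

If $\sigma>\delta$, keep the scales $N\le N_0=d^{1/(a+1)}$. For $N>N_0$ use $\kappa=\delta$ and $r=d(N_0/N)^\epsilon$. For small $\epsilon$, the errors sum to at most $CN_0^{\delta-\sigma}d^{-\eta-\delta}=Cd^{-\beta}$.

If $\sigma<\delta$, use $r=d\min(N/d,d/N)^\epsilon$. Take $\kappa=\delta$ for $N\le d$, and $\kappa=\sigma/2$ for $N>d$. The errors are at most
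$$
Cd^{-\sigma-\eta}(N/d)^{\kappa-\sigma}\max(N/d,d/N)^{\epsilon(\eta+\kappa)}.
$$
For small $\epsilon$, they decay geometrically on both sides of $N=d$ and sum to at most $Cd^{-\beta}$.

**Critical $s$.** Here $p<q$. Drop the scales $N>d^{\beta/\sigma}$, with error at most $Cd^{-\beta}$. Put $u=\lceil d/\log^2 2d\rceil$.

For finite $q$, there remain $O(\log^2 2d)$ layers, and we give each the budget $u$. Identity (6) still holds, with $\zeta\ge0$. A layer with $J\le u$ is kept. For $J>u$ the error is at most $CJ^{-\mu}\le Cu^{-\beta}$ if $\eta=0$. If $\eta>0$, it is at most
$$
CJ^{-\mu}\min\{1,u^{-\eta}(J/u)^\gamma\}\le Cu^{-\beta},
$$
because the maximum over $J\ge u$ occurs at $J=u$ or $J=u^{q/2}$.

For $q=\infty$ we have $\sigma=\delta$. Lemma 3 with $\kappa=\delta$ and budget $u$ gives error $Cu^{-\beta}$ at each remaining scale. In both cases the total error is at most $Cu^{-\beta}\log^2 2d\le C\ell_dd^{-\beta}$. ∎

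*Proof of Theorem 1.*

**Upper bound.** By (3) and (5), $\operatorname{Re}\sum_NS_NB_N$ is a rotary score with at most $Cd$ terms and error at most $C\ell_dd^{-\beta}$. Its frequencies are integers and its encoders are smooth. Replace $d$ by $\lfloor d/C\rfloor$. For bounded $d$, the zero score suffices.

**Reduction of the lower bound to arrays.** Let $E_d^*\le E_d$ be the worst-case error for the scores $\langle h,e^{tG}g\rangle_{\mathbb R^{2d}}$. Take positive integers $N$, $K\le N^a$ and $K'\le N^b$. Let $\xi=c_0/N$, with $c_0$ small. From lattices of mesh $\xi$, choose points
$$
z_{jl\tau}=(x_j,\ y_l,\ \pi+\tau\xi),\qquad j\le K,\quad l\le K',\quad |\tau|<N,
$$
such that the cubes of side $\xi$ centred at them lie in $X\times Y\times(0,2\pi)$.

Fix $\phi\in C_c^\infty((-\frac12,\frac12)^n)$ equal to $1$ on $[-\frac14,\frac14]^n$. For a real array $A\ne0$, let $f_A=\sum A_{jl\tau}\,\phi((\cdot-z_{jl\tau})/\xi)$. Scaling, and interpolation for noninteger $s$, give
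$$
\|f_A\|_{W^{s,p}}\le C\xi^{n/p-s}\|A\|_p.\tag{7}
$$

Let $\mathcal G_d$ be the set of arrays $B_{jl\tau}=\langle u_j,e^{\tau G}v_l\rangle$, with $u_j,v_l\in\mathbb R^{2d}$ and $G$ arbitrary. For $w\in[-\xi/4,\xi/4]^n$, the values of $f_A$ at the points $z_{jl\tau}+w$ form $A$. The values of any score at these points form an element of $\mathcal G_d$. Integrating over $w$, or taking the essential supremum, we obtain
$$
E_d^*\ge c\,N^{-s+n(1/p-1/q)}\,\frac{\operatorname{dist}_q(A,\mathcal G_d)}{\|A\|_p}.\tag{8}
$$

**The case $q\le p$.** We use Statement 3.2 in the arXiv version of Malykhin (2022). It gives $\epsilon_0>0$ such that every format $n_1\times n_2\times n_3$, with $V=n_1n_2n_3$, contains a $\pm1$ array at $\ell^1$ distance at least $\epsilon_0V$ from all real arrays of tensor rank at most $\epsilon_0V/\max n_j$.

If $G$ is diagonalizable over $\mathbb C$, the corresponding element of $\mathcal G_d$ has complex tensor rank at most $2d$, hence real tensor rank at most $8d$. Such $G$ are dense. Take $K=N^a$, $K'=N^b$, and $N^{a+1}$ comparable to a large multiple of $d$. Then $\operatorname{dist}_q(A,\mathcal G_d)\ge\epsilon_0V^{1/q}$ and $\|A\|_p=V^{1/p}$, with $V\asymp N^n$. By (8), $E_d^*\ge cN^{-s}\ge cd^{-\beta}$.

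**Toeplitz unfolding.** From now on $p<q$. Take $K'=K$, where $K=1$ if $\sigma\le\delta$ and $K=N^a$ otherwise. With $J=KN$ we then have $N^{-\sigma}K^{-\delta}=J^{-\mu}$. We always choose $N$ so that $J\ge32d$. Define the $J\times J$ matrix
$$
\mathsf T(A)_{(j,\tau),(l,\tau')}=A_{j,l,\tau'-\tau},\qquad 0\le\tau,\tau'<N.
$$
Each entry of $A$ occurs at most $N$ times, so $\|\mathsf T(A)\|_q\le N^{1/q}\|A\|_q$. For $B\in\mathcal G_d$, the entries of $\mathsf T(B)$ are $\langle e^{-\tau G^\top}u_j,e^{\tau'G}v_l\rangle$. Hence $\operatorname{rank}\mathsf T(B)\le2d$.

**A diagonal target.** Let $A_{jl\tau}=1$ if $j=l$ and $\tau=0$, and $A_{jl\tau}=0$ otherwise. Then $\mathsf T(A)=I$ and $\|A\|_p=K^{1/p}$. We claim that every real matrix $H$ of rank at most $2d$ satisfies
$$
\|I-H\|_q\ge cJ^{1/q}\min\{1,J^{1/q}d^{-1/2}\}.\tag{9}
$$

For $q\le2$, let $P$ be the orthogonal projection onto $\ker H$, and let $q'\ge2$ be the conjugate exponent. The entries of $P$ are bounded by $1$, so $\|P\|_{q'}^{q'}\le\|P\|_2^2=\operatorname{tr}P$. Thus
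$$
\operatorname{tr}P=\operatorname{tr}\big((I-H)P\big)\le\|I-H\|_q(\operatorname{tr}P)^{1/q'}.
$$
Since $\operatorname{tr}P\ge J/2$, this proves (9).

For $q>2$, first suppose $\operatorname{tr}H\le J/2$. The diagonal alone then gives $\|I-H\|_q\ge J^{1/q}/2$. Otherwise $\|H\|_2\ge\operatorname{tr}H/\sqrt{2d}\ge J/(2\sqrt{2d})$. As $J\ge32d$, it follows that $\|I-H\|_2\ge J/(4\sqrt{2d})$. Hölder's inequality gives $\|I-H\|_q\ge J^{2/q-1}\|I-H\|_2$, and (9) follows.

Combining (8) and (9),
$$
E_d^*\ge cJ^{-\mu}\min\{1,J^{1/q}d^{-1/2}\}.
$$
For $p\le2$, the choice $J\asymp d$ gives $cd^{-\mu-\eta}$. For $2<q<\infty$ and any $p<q$, the choice $J\asymp d^{q/2}$ gives $cd^{-q\mu/2}$.

**An oscillating target.** It remains to prove $E_d^*\ge cd^{-\mu-\eta}$ for $2<p<q$, where $\eta=\delta$. Let
$$
A_{jl\tau}=\exp\big(2\pi i\,jl/K+\pi i\,\tau^2/N\big).
$$
Up to unimodular diagonal factors, $\mathsf T(A)$ is a Kronecker product of two Fourier matrices. All its singular values therefore equal $\sqrt J$. For $B,B'\in\mathcal G_d$, the Eckart–Young theorem gives
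$$
\|\mathsf T(A-B-iB')\|_2\ge\sqrt{J(J-4d)}\ge J/2 .
$$
Hence $\|A-B-iB'\|_q\ge\frac12N^{-1/q}J^{2/q}=\frac12(KJ)^{1/q}$. So one of $\operatorname{Re}A$ and $\operatorname{Im}A$ has distance at least $\frac14(KJ)^{1/q}$ from $\mathcal G_d$. Its $\ell^p$ norm is at most $(2KJ)^{1/p}$. By (8), $E_d^*\ge cJ^{-\mu-\delta}$, and we take $J\asymp d$. ∎

## C Approximation with prescribed frequencies

The first lemma replaces integer frequencies by prescribed ones. The second limits the resolution that bounded frequencies can reach.

**Lemma 5 (Frequency transfer).** *Let $N\ge1$ be an integer, and let $\omega_1,\dots,\omega_M\in[-N,N]$ be distinct. Let $u_k(x)$ and $v_k(y)$, for integers $|k|\le N$, be functions bounded by $1$. There are $\tilde u_j\in\operatorname{span}\{u_k\}$ and $\tilde v_j\in\operatorname{span}\{v_k\}$ such that, for all $x,y$ and $t\in[0,2\pi]$,*
$$
\Big|\sum_{|k|\le N}u_k(x)v_k(y)e^{ikt}-\sum_{j=1}^M\tilde u_j(x)\tilde v_j(y)e^{i\omega_jt}\Big|\le C^N2^{-M}.
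$$

*Proof.* At most $2N+1$ of the $\omega_j$ are integers. Leaving them unused only changes $C$, so assume there are none. Let $P_k$ be the Lagrange basis polynomials for the nodes $-N,\dots,N$, and let $\Theta(z)=\prod_j(z-\omega_j)$. Define
$$
U(x,z)=\sum_{|k|\le N}\frac{u_k(x)}{z-k},\qquad V(y,z)=\sum_{|k|\le N}v_k(y)P_k(z)\frac{\Theta(k)}{\Theta(z)}.
$$
The poles of $U$ and $V$ are simple and disjoint, and $V(y,k)=v_k(y)$. Set
$$
\tilde u_j(x)=-U(x,\omega_j),\qquad \tilde v_j(y)=\operatorname{Res}_{z=\omega_j}V(y,z).
$$
By the residue theorem, the difference in the statement equals
$$
\frac1{2\pi i}\oint_{|z|=5N}U(x,z)V(y,z)e^{izt}\,dz .
$$
On this circle, $|U|\le1$, $|e^{izt}|\le e^{10\pi N}$ and $|\Theta(k)/\Theta(z)|\le(2N/4N)^M=2^{-M}$. Also
$$
|P_k(z)|\le\frac{(6N)^{2N}}{(N+k)!\,(N-k)!}\le(6e)^{2N}.
$$
Multiplying these bounds proves the claim. ∎

**Lemma 6 (Limited resolution).** *There are $M_0,c_1>0$ with the following property. Let $M\ge M_0$, and let $u$ be a linear combination of at most $M$ exponentials $e^{i\omega_jt}$ with $\omega_j\in[-\Omega,\Omega]$. Then, for $0<\xi\le c_1/M$,*
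$$
\|u(\cdot+\xi)-u\|_{L^q(\pi-1,\pi+1)}\le\tfrac14\|u\|_{L^q(0,2\pi)}.
$$

*Proof.* Add zero terms so that there are $M$ exponentials. Put $u_k=u^{(k)}(\pi)$ and $u^*=\max_{k<M}|u_k|$. Summing geometric series gives
$$
\sum_{k\ge0}u_kz^k=\frac{P(z)}{\prod_j(1-i\omega_jz)},\qquad\deg P<M.
$$
Thus $P$ consists of the terms of degree below $M$ in $\big(\sum_{k<M}u_kz^k\big)\prod_j(1-i\omega_jz)$. On $|z|=1/(2\Omega)$ we have $|P|\le2(3/2)^Mu^*$, and the denominator has modulus at least $2^{-M}$. Cauchy's estimate gives $|u_k|\le2\cdot3^M(2\Omega)^ku^*$ for all $k$.

Let $U$ be the Taylor polynomial of $u$ at $\pi$ of degree $2M$. On $(0,2\pi)$ we obtain $\|u-U\|_\infty\le C^Mu^*/(2M)!$. Expansion in Legendre polynomials bounds the coefficients of $U$ in powers of $t-\pi$ by $C^M\|U\|_q$. Hence $u^*\le M!\,C^M\|U\|_q$, and
$$
\|u-U\|_\infty\le(C/M)^M\|U\|_q .
$$
Bernstein's inequality for algebraic polynomials (DeVore and Lorentz, 1993) gives $\|U'\|_{L^q(\pi-2,\pi+2)}\le CM\|U\|_{L^q(0,2\pi)}$. So the left side of the claim is at most $C\big(M\xi+(C/M)^M\big)\|U\|_q$. For large $M$ we also have $\|U\|_q\le2\|u\|_q$. Take $M_0$ large and $c_1$ small. ∎

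*Proof of Theorem 2.* For the upper bound we may assume that $d$ is large. Start from the arrays $B_N$ of Lemma 4.

**Removing the finest scales.** If $\eta=0$, leave the $B_N$ unchanged. Suppose $\eta>0$. Fix a finite $Q$ with $\max(p,2)<Q\le q$, and let $\eta',\gamma'>0$ be the exponents of Lemma 1 for $(p,Q)$. Apply that lemma with budget $N$ to the $K$ rows of $A_N$ of largest $\ell^p$ norm, and bound the other rows by (1). This gives $B'_N\in\mathcal R(N,1)$ with
$$
\|A_N-B'_N\|_q\le\|A_N-B'_N\|_Q\le C\big(N^{-\eta'}K^{\gamma'}+K^{1/Q-1/p}\big)\|A_N\|_p .
$$
Choose a power of two $K\le N$ comparable to a small positive power of $N$. The right side is then at most $CN^{-c_2}\|A_N\|_p$, for some $c_2>0$.

Choose $\epsilon>0$ with $(1-\epsilon)(\sigma+c_2)\ge\sigma$. Replace $B_N$ by $B'_N$ for $d^{1-\epsilon}<N\le d$, and by $0$ for $N>d$. By (4), this adds at most $Cd^{-\sigma}$ to the error in (5).

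**Ranks at each frequency.** Expand $B_N$ in the characters of $\tau$. Its coefficients are $N^a\times N^b$ matrices. Let $\rho_N\le N^a$ be the largest of their ranks. For an array in $\mathcal R(r,L)$, this rank is at most $r/N+L$. Therefore
$$
\sum_NN\rho_N\le\sum_Nr_N+Cd^{1-\epsilon}\log^2d+\sum_{N\le d}2N\le Cd,\tag{10}
$$
where the second and third terms are needed only if $\eta>0$. In particular, $B_N=0$ unless $N\le Cd$.

The entries of $B_N$ are at most $\|A_N\|_q+\|A_N-B_N\|_q\le CN^n$. Take the singular value decomposition of each coefficient matrix. This writes $S_NB_N$ as a sum of $\rho_N$ functions of the form
$$
\sum_{|k|\le N}u_k(x)v_k(y)e^{ikt},
$$
where $u_k$ and $v_k$ are smooth and bounded by $d^{C}$.

**Transfer.** Assign to each such function its own set of $M_N=\lceil C_1(N+\log d)\rceil$ distinct frequencies in $[-\Omega,\Omega]$. Apply Lemma 5 with $N+\lceil\Omega\rceil$ in place of $N$. For large $C_1$, each function is reproduced with uniform error at most $d^{-\sigma-1}$. By (10) there are at most $Cd$ functions, so the added error is at most $Cd^{-\sigma}$. The number of frequencies used is
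$$
\sum_N\rho_NM_N\le C\sum_NN\rho_N+C\log d\sum_{N\le\log d}N^a\le C_2d .
$$
Run the construction with $\lfloor d/C_2\rfloor$ in place of $d$, so that the prescribed frequencies suffice. Set the unused coordinates to zero and take the real part. This proves the upper bound.

**Lower bound.** Theorem 1 gives $E_d(\omega)\ge cd^{-\beta}$. If $q\le p$, then $\beta<\sigma$ and we are done.

Let $p<q$, $M=\max(2d,\lceil M_0\rceil)$ and $\xi=c_1/M$, decreasing $c_1$ if necessary. Fix $z=(x_0,y_0,\pi)$ with $x_0\in X$ and $y_0\in Y$. By (7), the function $f=c\,\xi^{s-n/p}\phi((\cdot-z)/\xi)$ lies in $\mathcal U$, and $\|f\|_{L^q}\ge cd^{-\sigma}$.

Let $F$ be any score with frequencies $\omega$. For fixed $(x,y)$, put $v=f(x,y,\cdot)$ and $u=F(x,y,\cdot)$. The function $u$ has frequencies $\pm\omega_j$, so Lemma 6 applies. The functions $v$ and $v(\cdot+\xi)$ have disjoint supports. Hence
$$
\|v\|_q\le\|v(\cdot+\xi)-v\|_{L^q(\pi-1,\pi+1)}\le2\|v-u\|_q+\tfrac14\|u\|_q\le\tfrac94\|v-u\|_q+\tfrac14\|v\|_q .
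$$
Thus $\|v-u\|_q\ge\|v\|_q/3$. Taking the $L^q$ norm in $(x,y)$ gives $\|f-F\|_{L^q}\ge cd^{-\sigma}$. ∎
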